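\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{{\mathbb R}}
\def\pr{\textnormal{pr}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\title{On the Number of Batches Needed for Cancellation in Stochastic Gradient Descent:\\ Three Suffice in Every Dimension and Two Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The batch means method of Zhu and Dong cancels the unknown covariance matrix of averaged stochastic gradient descent. It gives an asymptotically exact confidence ellipsoid for a $d$-dimensional parameter, provided that the number of batches $m$ exceeds $d$. We determine how far this condition can be relaxed. For every $d\ge2$, three batches suffice: an explicit randomized positive definite quadratic form has the same limit law for all covariance matrices. Two batches do not suffice, for any data-dependent norm. Further batches serve to reduce the volume. At condition number $\kappa\in[e,e^d]$ and for $m\ge5$, the minimax radius is of order $(\kappa/\log\kappa)^{(1-m/d)_+/2}$ times the radius with known covariance. Our exact ellipsoids attain this order, and no valid region of any shape improves on it.
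\end{abstract}

\section{Introduction}

When model parameters are fitted by stochastic gradient descent (SGD), one would like the same run to deliver a confidence region. Let $x^*\in\R^d$ be the minimizer of a strongly convex function $H$, and let $\bar X_T$ be the average of the first $T$ iterates. Under regularity conditions \cite{PJ},
\[
T^{1/2}(\bar X_T-x^*)\Rightarrow N(0,\Sigma).
\]
With $\Sigma$ known, one would report the ellipsoid
\[
\hat R_T=\{x: T(\bar X_T-x)^\top\Sigma^{-1}(\bar X_T-x)\le\chi^2_{d,\delta}\},
\]
where $\chi^2_{d,\delta}$ is the $(1-\delta)$-quantile of $\chi^2_d$. Consistent estimation of $\Sigma$ is expensive \cite{Chen}. Zhu and Dong \cite{ZD} avoid it with a cancellation method from simulation output analysis \cite{GI,MG}. They split the path into $m$ batches and normalize the error by the sample covariance matrix of the batch means. The resulting quadratic form is an asymptotic \emph{pivot}: its limit law does not depend on $\Sigma$. Its sublevel sets are therefore asymptotically exact confidence ellipsoids at all levels.

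The method needs $m>d$, because otherwise the sample covariance matrix is singular \cite[Lemma 3]{ZD}. In high dimension this forces short batches and the storage of order $d^2$ numbers. Singh and Shukla \cite{SS} recently addressed this restriction by using coordinatewise statistics with an approximate joint calibration. One can also keep the cancellation exact by projecting onto fewer than $m$ directions \cite{LJW}, but the region is then an unbounded cylinder. This suggests that bounded ellipsoids and exact cancellation are incompatible when $m\le d$.

We show that they are compatible, and we find the true threshold.
\begin{enumerate}
\item Three batches give a positive definite quadratic pivot in every dimension (Theorem~\ref{th:three}). The form is explicit and randomized, and its limit law is $F_{1,1}$.
\item With two batches and $d\ge2$, no pivotal norm gives regions of diameter $O_P(T^{-1/2})$ (Theorem~\ref{th:two}). This holds even if the norm is randomized and $\Sigma$ is known to lie in an arbitrarily small open set.
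\item We determine the best possible radius up to a constant factor and a shift of three in $m$, for every spectrum of $\Sigma$ (Theorem~\ref{th:vol}). This yields the minimax order in terms of $m$, $d$ and the condition number (Corollary~\ref{cor:kappa}).
\end{enumerate}

The construction rests on a simple observation. Coverage depends on a randomized region only through the probability with which it contains each single point. We start from an exact random slab and find a random bounded ellipsoid that contains every point with the same probability.

\section{Batch means method with three batches}\label{sec:main}

Throughout, $d\ge2$ and $\|\cdot\|$ is the Euclidean norm. The iteration is
\[
X_t=X_{t-1}-\gamma_t\,\mathcal G(X_{t-1},\zeta_t),\qquad \gamma_t=at^{-r},\quad a>0,\quad r\in(1/2,1),
\]
where $\mathcal G(x,\zeta_t)$ is an unbiased estimate of $\nabla H(x)$. Split $X_1,\dots,X_T$ into $m$ consecutive batches with means $\Xi_1,\dots,\Xi_m$ and sizes $b_1,\dots,b_m$, where $b_i/T\to w_i>0$. All limits are taken as $T\to\infty$ with $m$ and $d$ fixed. Put $\tau_j=b_1+\dots+b_j$ and
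\[
Y_{0,T}=T^{1/2}(\bar X_T-x^*),\qquad
Y_{j,T}=\Big(\frac{\tau_jb_{j+1}}{\tau_{j+1}}\Big)^{1/2}(\Xi_{j+1}-\bar X_{\tau_j}),\quad 1\le j\le m-1 .
\]
The contrasts $Y_{1,T},\dots,Y_{m-1,T}$ are observable. Together with $\bar X_T$ they determine the batch means.

Algorithm~\ref{alg:main} uses two contrasts for the cancellation. Any remaining contrasts may be used to choose a positive definite matrix $\Omega$ that improves the shape of the region. For $m=3$ we take $\Omega=I$.

\begin{algorithm}[ht]
\caption{An exact $100(1-\delta)\%$ confidence ellipsoid from $m\ge3$ batches}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bar X_T$, $Y_{1,T}$, $Y_{2,T}$, and a matrix $\Omega\succ0$ computed from $Y_{3,T},\dots,Y_{m-1,T}$.
\STATE Form the $d\times2$ matrix $Y=\Omega^{1/2}[Y_{1,T},Y_{2,T}]$ and $G=Y^\top Y$, with eigenvalues $g_1\ge g_2$. If $g_2=0$, set $P_T=I$ and go to step 6. Otherwise set
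\[
Y^+=G^{-1}Y^\top,\qquad \Pi=I-YY^+,\qquad \lambda=g_2^{1/2}/g_1 .
\]
\STATE Draw independently an angle $\vartheta$ uniform on $(0,\pi/2)$, a $2\times d$ standard Gaussian matrix $Z$, uniform unit vectors $u_1,u_2,\ldots\in\R^2$, and the points $0<s_1<s_2<\cdots$ of a unit rate Poisson process.
\STATE With $f(u)=(\det G)^{1/2}(u^\top Gu)^{-3/2}-\lambda$, set
\[
\Psi=\frac\pi2\sum_{j\ge1}\frac{f(u_j)^2}{s_j^2}\,u_ju_j^\top,\qquad A=Y^++\Psi^{1/2}Z\Pi .
\]
\STATE Set $P_T=\Omega^{1/2}\big(\sin^2\!\vartheta\;A^\top A+\lambda^2\tan^2\!\vartheta\;\Pi\big)\Omega^{1/2}$.
\STATE \textbf{Output:} $R_T=\{x: T(\bar X_T-x)^\top P_T(\bar X_T-x)\le\cot^2(\pi\delta/2)\}$.
\end{algorithmic}
\end{algorithm}

The series for the $2\times2$ matrix $\Psi$ converges almost surely, because $s_j/j\to1$. When $\Omega=I$, the ellipsoid is described by $O(d)$ numbers. The only property of SGD that we need is the following.

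\begin{assumption}\label{ass:fclt}
For some $\Sigma\succ0$, the finite-dimensional distributions of $T^{-1/2}\sum_{t\le Ts}(X_t-x^*)$ at the batch boundaries $s=\tau_j/T$ converge to those of $\Sigma^{1/2}B(s)$ at $s=w_1+\dots+w_j$, where $B$ is a standard Brownian motion in $\R^d$.
\end{assumption}

\begin{remark}
Assumption~\ref{ass:fclt} follows from the functional central limit theorem in \cite[Theorem 2]{ZD}. The vectors $Y_{j,T}$ are obtained from the vectors $b_i^{1/2}(\Xi_i-x^*)$ by an orthogonal $m\times m$ matrix. The assumption is thus equivalent to
\begin{equation}\label{eq:limit}
(Y_{0,T},\dots,Y_{m-1,T})\Rightarrow(Y_0,\dots,Y_{m-1}),\qquad Y_j\ \text{independent}\ N(0,\Sigma).
\end{equation}
\end{remark}

\begin{theorem}\label{th:three}
Let $m\ge3$, and let $\Omega$ be a fixed, almost everywhere continuous function of its arguments. Under Assumption~\ref{ass:fclt}, $P_T$ is positive definite, converges in law to an almost surely positive definite matrix, and
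\[
\Gamma_T:=T(\bar X_T-x^*)^\top P_T(\bar X_T-x^*)\Rightarrow F_{1,1}.
\]
Hence $R_T$ is an ellipsoid of diameter $O_P(T^{-1/2})$, and $\pr(x^*\in R_T)\to1-\delta$ for every $\delta\in(0,1)$.
\end{theorem}

For Gaussian batch means, the proof shows that the law is exactly $F_{1,1}$. It therefore also gives a pivotal bounded ellipsoid for the mean of three independent observations from $N(\mu,\Sigma)$, in any dimension.

\section{Selection of the number of batches}\label{sec:size}

We first show that three batches are necessary, and then study what is gained by using more. The lower bounds apply to every \emph{batch rule}, by which we mean a sequence, indexed by $T$, of measurable functions of $\Xi_1,\dots,\Xi_m$ and of independent auxiliary randomness. No continuity or equivariance is assumed.

The bounds are proved on the following \emph{test instances}, indexed by $x^*\in[0,1]^d$ and $\Sigma\succ0$:
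\begin{equation}\label{eq:test}
H(x)=\tfrac12\|x-x^*\|^2,\qquad \mathcal G(x,\zeta)=x-x^*+\Sigma^{1/2}\zeta,\qquad X_0=0 .
\end{equation}
Here the $\zeta_t$ are independent and uniform on $[-\sqrt3,\sqrt3]^d$. These instances satisfy the assumptions of \cite{ZD}, including bounded noise, and their asymptotic covariance matrix is $\Sigma$.

\subsection{Two batches}

\begin{theorem}\label{th:two}
Let $m=2$, and let $\mathcal S$ be a nonempty open set of positive definite matrices. Suppose that a batch rule outputs seminorms $\nu_T$ on $\R^d$ such that $\nu_T(T^{1/2}(\bar X_T-x^*))$ converges to the same law on $[0,\infty)$ for every test instance with $\Sigma\in\mathcal S$. Then, for each $\Sigma\in\mathcal S$ and for $x^*$ uniform on $[0,1]^d$,
\[
\min_{\|z\|=1}\nu_T(z)\to0\quad\text{in probability}.
\]
Consequently, for every $\alpha>0$, the diameter of $\{x:\nu_T(T^{1/2}(\bar X_T-x))\le\alpha\}$, multiplied by $T^{1/2}$, tends to infinity in probability.
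\end{theorem}

Quadratic forms are the case $\nu_T(z)=(z^\top P_Tz)^{1/2}$. By Theorems~\ref{th:three} and~\ref{th:two}, the least number of batches for which a quadratic pivot gives regions of diameter $O_P(T^{-1/2})$ is exactly three, for every $d\ge2$.

\begin{remark}
Theorem~\ref{th:two} concerns norms whose whole limit law is free of $\Sigma$, and neither restriction can simply be dropped. The ball $\|Y_0\|\le\|Y_1\|$ is exact at the single level $1/2$. Also, $(\|Y_0\|^2-\|Y_1\|^2)/(2|Y_0^\top Y_1|)$ is standard Cauchy for every $\Sigma$, because rotating the pair $(Y_0,Y_1)$ rotates the vector $(\|Y_0\|^2-\|Y_1\|^2,\,2Y_0^\top Y_1)$ by twice the angle. At levels above $1/2$, this pivot gives a nonconvex union of two balls.
\end{remark}

\subsection{Volume of the confidence region}

As in \cite{ZD}, we compare regions by volume. Define the \emph{relative radius}
\[
\rho(R_T)=\big(\vol R_T/\vol\hat R_T\big)^{1/d}.
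\]
Its best possible value is governed by the part of $\Sigma$ that the contrasts do not see. For $0\le n<d$, draw $n$ independent $N(0,\Sigma)$ vectors. Let the columns of $E_\perp$ be an orthonormal basis of the orthogonal complement of their span, and put
\[
\Sigma_\perp=E_\perp^\top\Sigma E_\perp,\qquad q=d-n,\qquad
D_n(\Sigma)=\left(\frac{(\tr\Sigma_\perp/q)^q}{\det\Sigma_\perp}\right)^{1/(2d)}.
\]
For $n\ge d$, put $D_n(\Sigma)=1$. The law of $D_n(\Sigma)$ depends only on the eigenvalues of $\Sigma$.

We now specify $\Omega$ for $m\ge5$, dropping the subscript $T$. Let $n=\min(m-4,d)$ and $V=[Y_4,\dots,Y_{n+3}]$. Let $\Pi_V$ be the projection onto the orthogonal complement of the columns of $V$. Write $J_k$ for the first $k$ rows of $I_d$, and let $L$ be the lower triangular Cholesky factor of $(J_nV)(J_nV)^\top$. Set
\begin{equation}\label{eq:omega}
\begin{gathered}
F=n^{-1/2}\diag(n,n-1,\dots,1)\,L^{-1}J_n,\qquad F_0=(J_2[Y_3,Y_4])^{-1}J_2,\\
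\Omega=F^\top F+\frac{d-n}{\|\Pi_VY_3\|^2}\,\Pi_V+d\,F_0^\top F_0 .
\end{gathered}
\end{equation}
The middle term is omitted when $n=d$, and $\Omega=I$ if a required inverse does not exist. The first term is a triangular weighting in the manner of James and Stein \cite{JS}. The second gives a common scale to the unseen directions. The third keeps the matrix $G$ of Algorithm~\ref{alg:main} well conditioned.

\begin{theorem}\label{th:vol}
For $\delta,\epsilon\in(0,1)$ there are constants $c,C>0$, depending only on $\delta$ and $\epsilon$, such that the following hold for all $d\ge2$, $\Sigma\succ0$, $s>0$ and all batch proportions $w$.
\begin{enumerate}
\item[(a)] Let $m\ge5$. Under Assumption~\ref{ass:fclt}, the exact ellipsoid given by Algorithm~\ref{alg:main} and \eqref{eq:omega} satisfies
\[
\limsup_{T\to\infty}\pr\big(\rho(R_T)\ge Cs\big)\le\pr\big(D_{m-4}(\Sigma)>s\big)+\epsilon .
\]
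\item[(b)] Let $m\ge1$. Draw a test instance with $x^*$ uniform on $[0,1]^d$ and covariance matrix $O\Sigma O^\top$, where $O$ is an independent uniform orthogonal matrix. The regions $R_T$ produced by any batch rule satisfy
\[
\limsup_{T\to\infty}\pr\big(x^*\in R_T,\ \rho(R_T)\le cs\big)\le\pr\big(D_{m-1}(\Sigma)<s\big)+\epsilon .
\]
\end{enumerate}
\end{theorem}

The rule in (b) may know the eigenvalues of $\Sigma$, may be conservative, and may use regions of any shape. Our ellipsoid is exact and uses no knowledge of $\Sigma$. With three more batches, it matches the lower bound up to a constant factor in radius.

\begin{corollary}\label{cor:kappa}
Let $m\ge5$ and $e\le\kappa\le e^d$, and put
\[
s_*=(\kappa/\log\kappa)^{(1-m/d)_+/2}.
\]
There are constants $c,C>0$, depending only on $\delta$ and $\epsilon$, with the following properties.
\begin{enumerate}
\item[(a)] If $\Sigma$ has condition number at most $\kappa$, the ellipsoid of Theorem~\ref{th:vol}(a) satisfies $\limsup_T\pr(\rho(R_T)\ge Cs_*)\le\epsilon$.
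\item[(b)] Suppose that a batch rule has $\liminf_T\pr(x^*\in R_T)\ge1-\delta$ on every test instance whose covariance matrix has condition number at most $\kappa$. Then on one of these instances $\limsup_T\pr(\rho(R_T)>cs_*)\ge1-\delta-\epsilon$.
\end{enumerate}
\end{corollary}

In this range of $\kappa$, a bounded relative radius is thus attainable exactly when $m\ge d-O(d/\log\kappa)$. With $m=d/2$ batches, for example, the unavoidable loss is of order $(\kappa/\log\kappa)^{1/4}$.

\section{Comparison to other methods}

Zhu and Dong \cite{ZD} recommend between $d+5$ and $d+10$ batches when $d\ge10$. With equal batch sizes their region is Hotelling's ellipsoid. Its squared relative radius converges in law to
\[
\frac{\alpha}{\chi^2_{d,\delta}}\Big(\prod_{k=m-d}^{m-1}\chi^2_k\Big)^{1/d},
\]
where the factors are independent and $\alpha$ is the $(1-\delta)$-quantile of $\chi^2_d/\chi^2_{m-d}$. For the recommended $m$, the relative radius is therefore of order $\sqrt d$, whereas that of Theorem~\ref{th:vol}(a) stays bounded. This particular gain comes from the triangular weighting of \cite{JS}.

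The closest work on $m\le d$ in SGD is that of Singh and Shukla \cite{SS}. They prove Student limits for the individual coordinates when $m\ge2$, and they calibrate a rectangle by a wild bootstrap or a $t$-copula approximation. Theorem~\ref{th:three} gives an exact joint limit with $m$ fixed. He and Lam \cite{HL} prove optimality of batching intervals, for a fixed number of batches and a scalar target, among homogeneous and asymptotically unbiased intervals. Theorem~\ref{th:vol} treats a vector target and all batch rules, but only up to constants.

Tests of a Gaussian mean with fewer observations than dimensions have a long history. Dempster's test \cite{Dem} and the ridge-regularized Hotelling test \cite{CPPW} use positive definite forms, and their null laws are approximated. The tests of L\"auter, Glimm and Kropf \cite{LGK} are exact, but their weights depend on the hypothesized mean, so they are not quadratic forms in it. Random projection tests \cite{LJW} are exact quadratic forms of rank less than $m$. Our proof of Theorem~\ref{th:three} starts from such a projection statistic and from the rotational symmetry among observations used in \cite{LGK}. The new step is the passage to full rank without changing the law.

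Finally, the classical rank argument for tolerance limits \cite{Wilks} compares $\|Y_0\|$ with the order statistics of $\|Y_1\|,\dots,\|Y_{m-1}\|$. It gives exact balls at the levels $k/m$ with $k<m$. It needs $20$ batches to reach $95\%$, and with three batches it stops at $2/3$. Theorem~\ref{th:three} covers all levels with three batches.

\section{Concluding remarks}

The condition $m>d$ in the batch means method plays two roles. For exact cancellation with a bounded ellipsoid, it can be replaced by $m\ge3$ and by nothing weaker. For small volume on badly conditioned problems, nearly $d$ batches are needed, and Corollary~\ref{cor:kappa} gives the cost of using fewer.

We have not optimized constants, and those of Algorithm~\ref{alg:main} are large. Its critical value is that of Student's $t$ with one degree of freedom, about $12.7$ at the $95\%$ level, and the size of the region depends appreciably on the auxiliary angle $\vartheta$. We do not know whether, for $3\le m\le d$, a pivotal positive definite form can be a continuous nonrandom function of the batch means.

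\appendix
\section{Appendix}

We prove the three theorems in order. In each case, the main work concerns the Gaussian limit \eqref{eq:limit}. Below, $W$ is a standard Cauchy variable and $u$ is a uniform unit vector in $\R^2$. They are independent of each other and of everything else.

The proof of Theorem~\ref{th:three} uses three lemmas. The first replaces the square of a random linear form by a positive definite form.

\begin{lemma}\label{lm:arcsine}
For $x\in\R^2$, $y\ge0$ and $\vartheta$ uniform on $(0,\pi/2)$,
\[
(u^\top x+yW)^2\overset{d}{=}\|x\|^2\sin^2\vartheta+y^2\tan^2\vartheta .
\]
\end{lemma}

\begin{proof}
The claim is immediate if $x=0$ or $y=0$, so assume that neither holds. As a function of $t+iy$ in the upper half-plane, $\pr(u^\top x+yW\le t)$ is the Poisson integral of the continuous function $\pr(u^\top x\le t)$.

The map $\varphi+i\eta\mapsto t+iy=\|x\|\sin(\varphi+i\eta)$ takes the half-strip $\{|\varphi|<\pi/2,\ \eta>0\}$ conformally onto the upper half-plane. Hence $1/2+\varphi/\pi$ is a bounded harmonic function of $t+iy$. Its boundary values are $1/2+\pi^{-1}\arcsin(t/\|x\|)$ for $|t|\le\|x\|$, zero to the left of this interval and one to the right. These equal $\pr(u^\top x\le t)$, so the two harmonic functions agree. By symmetry,
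\[
\pr(|u^\top x+yW|\le t)=2\varphi/\pi\qquad(t>0).
\]
Eliminating $\eta$ from $t=\|x\|\sin\varphi\cosh\eta$ and $y=\|x\|\cos\varphi\sinh\eta$ gives $t^2=\|x\|^2\sin^2\varphi+y^2\tan^2\varphi$. This is increasing in $\varphi\in(0,\pi/2)$, which proves the claim.
\end{proof}

The second lemma shows that $\Psi^{1/2}Z$ supplies what remains of an elliptical Cauchy vector after a circular one is split off. The series is of the type introduced in \cite{LWZ}.

\begin{lemma}\label{lm:stable}
Fix $G\succ0$, and define $\lambda$, $\Psi$ and $Z$ as in Algorithm~\ref{alg:main}. For $v\in\R^2$ and $z\in\R^d$,
\[
E\exp(iv^\top\Psi^{1/2}Zz)=\exp\big\{-\|z\|\,(\|G^{-1/2}v\|-\lambda\|v\|)\big\}.
\]
\end{lemma}

\begin{proof}
By scaling $v$, we may take $\|z\|=1$. For $\xi\sim N(0,G^{-1})$, computing $E|v^\top\xi|$ in polar coordinates gives
\[
(2/\pi)^{1/2}\|G^{-1/2}v\|=(\pi/2)^{1/2}(\det G)^{1/2}\,E\big[(u^\top Gu)^{-3/2}|u^\top v|\big].
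\]
Also $E|u^\top v|=(2/\pi)\|v\|$. Therefore $(\pi/2)E[f(u)|u^\top v|]=\|G^{-1/2}v\|-\lambda\|v\|$. Moreover $f\ge0$, since $u^\top Gu\le g_1$.

Now integrate out $Z$, apply the Laplace functional of the Poisson process, and use $\int_0^\infty(1-e^{-h/s^2})\,ds=(\pi h)^{1/2}$. This gives
\begin{align*}
E\exp(iv^\top\Psi^{1/2}Zz)&=Ee^{-v^\top\Psi v/2}
=\exp\Big\{-E\int_0^\infty\big(1-e^{-\pi f(u)^2(u^\top v)^2/(4s^2)}\big)ds\Big\}\\
&=\exp\big\{-(\pi/2)E[f(u)|u^\top v|]\big\}.\qedhere
\end{align*}
\end{proof}

The third lemma identifies the underlying projection statistic.

\begin{lemma}\label{lm:slab}
Let $Y_0,Y_1,Y_2$ be independent $N(0,\Sigma)$ with $\Sigma\succ0$. Define $G$, $Y^+$ and $\Pi$ from $Y=[Y_1,Y_2]$. Then
\[
u^\top Y^+Y_0+\|\Pi Y_0\|\,\|G^{-1/2}u\|\,W
\]
is standard Cauchy.
\end{lemma}

\begin{proof}
The law of $Y$ is invariant under right multiplication by a $2\times2$ rotation. We may therefore condition on $u$ and take $u=(1,0)^\top$. Let $\Pi_2$ be the projection onto $Y_2^\perp$, and let $x_1=u^\top Y^+Y_0$. Then
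\[
\Pi_2Y_0=x_1\Pi_2Y_1+\Pi Y_0,\qquad \Pi Y_0\perp\Pi_2Y_1,\qquad (G^{-1})_{11}=\|\Pi_2Y_1\|^{-2}.
\]
For an independent $\xi\sim N(0,I_d)$, it follows that
\[
\frac{\xi^\top\Pi_2Y_0}{\xi^\top\Pi_2Y_1}=x_1+\frac{\xi^\top\Pi Y_0}{\xi^\top\Pi_2Y_1}.
\]
Given $(Y_0,Y_1,Y_2)$, the right side has the law of the variable in the lemma. Given $(\xi,Y_2)$, the left side is a ratio of two independent centered normal variables with equal variances. These variances are almost surely positive because $d\ge2$. The ratio is thus standard Cauchy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:three}]
Let $P$ be the matrix that Algorithm~\ref{alg:main} produces from the limit vectors in \eqref{eq:limit}. Decompose $\R^d$ into the span of $Y$ and its orthogonal complement. In this decomposition, the map $z\mapsto(Az,\Pi z)$ is block triangular, with determinant $\pm(\det G)^{-1/2}$. Hence $P\succ0$ and
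\begin{equation}\label{eq:det}
\det P=\det\Omega\cdot\frac{\sin^4\vartheta\,(\lambda\tan\vartheta)^{2(d-2)}}{\det G}.
\end{equation}
The same argument gives $P_T\succ0$.

To find the law of $Y_0^\top PY_0$, condition on $\Omega$ and replace $Y_j$ by $\Omega^{1/2}Y_j$ for $j=0,1,2$. This reduces the problem to $\Omega=I$. Fix $Y_0,Y_1,Y_2$, and put $x=Y^+Y_0$, $y=\|\Pi Y_0\|$ and $k=\Psi^{1/2}Z\Pi Y_0$. Then
\begin{align*}
Y_0^\top PY_0&=\|x+k\|^2\sin^2\vartheta+\lambda^2y^2\tan^2\vartheta\\
&\overset d=(u^\top x+u^\top k+\lambda yW)^2\\
&\overset d=(u^\top x+y\|G^{-1/2}u\|W)^2 .
\end{align*}
The second line is Lemma~\ref{lm:arcsine}, applied given $k$. For the third line, condition on $u$. By Lemma~\ref{lm:stable}, $u^\top k$ is Cauchy with scale $y(\|G^{-1/2}u\|-\lambda)$, and the scales of independent Cauchy variables add. Lemma~\ref{lm:slab} now shows that, unconditionally, $Y_0^\top PY_0\overset d=W^2\sim F_{1,1}$.

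For almost every value of the auxiliary variables, the series for $\Psi$ converges locally uniformly in $G\succ0$. Thus $P$ is an almost everywhere continuous function of the contrasts. Applying the continuous mapping theorem given the auxiliary variables, we obtain $(Y_{0,T},P_T)\Rightarrow(Y_0,P)$. The theorem follows, since $\pr(|W|\le\cot(\pi\delta/2))=1-\delta$.
\end{proof}

We turn to the lower bounds. Batch rules need not be continuous, so we strengthen \eqref{eq:limit} on the test instances.

\begin{lemma}\label{lm:tv}
Consider \eqref{eq:test} with $\Sigma$ fixed and $x^*$ uniform on $[0,1]^d$. Then $(\bar X_T,Y_{0,T},\dots,Y_{m-1,T})$ converges in total variation to $(\Theta,Y_0,\dots,Y_{m-1})$, where $\Theta$ is uniform on $[0,1]^d$ and independent of the $Y_j$.
\end{lemma}

\begin{proof}
Fix $x^*$, and write $\Delta_t=X_t-x^*$. The recursion $\Delta_t=(1-\gamma_t)\Delta_{t-1}-\gamma_t\Sigma^{1/2}\zeta_t$ gives $E\|\Delta_t\|^2=O(\gamma_t)$ and
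\[
\Delta_{t-1}=-\Sigma^{1/2}\zeta_t+(\Delta_{t-1}-\Delta_t)/\gamma_t .
\]
By summation by parts, the sum of the last term over $t\le N$ is $O(N^{r/2})$ in $L^1$. Hence \eqref{eq:limit} follows from the central limit theorem.

The vector $(Y_{0,T},\dots,Y_{m-1,T})$ is the image of a uniform point of a cube under a surjective affine map. It therefore has a log-concave density. Log-concave densities that converge in law to a density also converge in total variation \cite[Proposition 2]{CS}. By dominated convergence, $(x^*,Y_{0,T},\dots,Y_{m-1,T})$ converges in total variation to the stated limit. Finally, $\bar X_T=x^*+T^{-1/2}Y_{0,T}$, and translation is continuous in $L^1$.
\end{proof}

Up to $o(1)$ in probabilities, we may therefore evaluate any batch rule at the Gaussian contrasts and treat $\Theta$ as part of its auxiliary randomness. The next lemma is the main step for Theorem~\ref{th:two}.

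\begin{lemma}\label{lm:rigid}
Let $K(y,d\nu)$ be a probability kernel from $\R^d$ to the seminorms on $\R^d$. Let $Y_1\sim N(0,\Sigma)$ and $\nu\sim K(Y_1,\cdot)$, and let $Y_0\sim N(0,\Sigma)$ be independent of both. If $\nu(Y_0)$ has the same law $\mathcal L$ for all $\Sigma\in\mathcal S$, then almost surely $\nu$ is not a norm.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to the plane.}
For a bounded Borel function $\Phi$, put
\[
h(y_0,y_1)=\int\Phi(\nu(y_0))\,K(y_1,d\nu)-\int\Phi\,d\mathcal L,\qquad S=y_0y_0^\top+y_1y_1^\top .
\]
By hypothesis, $\int h\,e^{-\tr(\Lambda S)}\,dy_0\,dy_1=0$ for $\Lambda$ in an open set of positive definite matrices. By uniqueness of Laplace transforms, $h$ has mean zero under every probability density on $\R^{d\times2}$ that is a function of $S$.

Let $Q:\R^2\to\R^d$ be a uniformly random linear isometry. Independently, let $Y_0',Y_1'$ be independent $N(0,\Sigma')$ in $\R^2$, for an arbitrary $\Sigma'\succ0$. The law of $[QY_0',QY_1']$ is invariant under left and right orthogonal multiplication, and its singular values have a density. This law therefore has a density that depends only on the singular values, and hence only on $S$.

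It follows that if $\nu\sim K(QY_1',\cdot)$, then the planar seminorm $\nu\circ Q$ satisfies the hypothesis of the lemma for all $\Sigma'\succ0$. The vector $QY_1'$ has an almost everywhere positive density, and $\nu\circ Q$ is a norm whenever $\nu$ is. We may thus assume that $d=2$ and that $\mathcal S$ contains every positive definite matrix.

\emph{Step 2: passage to a linear form.}
For every seminorm $\nu$ on $\R^2$, the function $e^{-\nu}$ is a characteristic function \cite{Fer}. Indeed, symmetric convex polygons are sums of segments, so $\nu(z)$ is a limit of finite sums of terms $|v^\top z|$. Given $(Y_1,\nu)$, draw $\ell\in\R^2$ with characteristic function $e^{-\nu}$, independently of $Y_0$. If $\nu$ is a norm, then $e^{-\nu}$ is integrable. In that case $\ell$ has a continuous conditional density that is positive at the origin.

Let $\psi$ be the Laplace transform of $\mathcal L$. Computing $Ee^{i\beta\ell^\top Y_0}$ in two ways gives
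\begin{equation}\label{eq:cf}
E\exp(-\beta^2\ell^\top\Sigma\ell/2)=\psi(\beta)\qquad(\beta\ge0,\ \Sigma\succ0).
\end{equation}

\emph{Step 3: an invariant measure.}
Let $M(dy,d\ell)$ be Lebesgue measure in $y$ times the conditional law of $\ell$ given $Y_1=y$. It does not depend on $\Sigma$. Let $\tilde\ell$ be $\ell$ rotated by a right angle, and for $t>0$ put
\[
S_t=yy^\top+t^2\tilde\ell\tilde\ell^\top,\qquad \sigma=|\ell^\top y| .
\]
Then $\det S_t=t^2\sigma^2$ and $\tr S_t=\|y\|^2+t^2\|\ell\|^2$. For a $2\times2$ matrix $\Lambda\succ0$ we have $\ell^\top\Lambda^{-1}\ell=\tilde\ell^\top\Lambda\tilde\ell/\det\Lambda$. Taking $\Sigma=(2\Lambda)^{-1}$ and $\beta=2t\sqrt{\det\Lambda}$ in \eqref{eq:cf} therefore yields
\begin{equation}\label{eq:laplace}
\int e^{-\tr(\Lambda S_t)}\,dM=\frac{\pi}{\sqrt{\det\Lambda}}\,\psi\big(2t\sqrt{\det\Lambda}\big).
\end{equation}
The right side is finite and depends on $\Lambda$ only through its determinant. By uniqueness of Laplace transforms, the image of $M$ under $S_t$ is a Radon measure that is invariant under $S\mapsto gSg^\top$ for all $g\in SL_2(\R)$. It has no mass at $S=0$.

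The nonzero positive semidefinite matrices with a given determinant form one orbit of this action. Write such a matrix as
\[
S=\begin{pmatrix}p_0+p_1&p_2\\p_2&p_0-p_1\end{pmatrix},\qquad \det S=p_0^2-p_1^2-p_2^2 .
\]
The orbit is a sheet of a hyperboloid, or a cone without its vertex. Its invariant Radon measure is unique up to a factor. It equals $dp_1\,dp_2/p_0=dp_0\,d\varphi$, where $\varphi$ is the polar angle of $(p_1,p_2)$. Under this measure, $\tr S-2\sqrt{\det S}$ is distributed as a multiple of Lebesgue measure on $(0,\infty)$.

Disintegrate the image of $M$ along the determinant. Almost every fiber measure is invariant under a countable dense subgroup of $SL_2(\R)$, and hence under the whole group. Consequently, the image of $M$ under $(\sigma,\ \tr S_t-2t\sigma)$ is the product of a measure $\mu_t$ on $[0,\infty)$ and Lebesgue measure on $(0,\infty)$. Taking $\Lambda=sI$ in \eqref{eq:laplace} gives $\int e^{-2st\sigma}\mu_t(d\sigma)=\pi\psi(2st)$ for all $s>0$. Thus $\mu_t=\pi\mathcal L$, and for all $t,\epsilon>0$,
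\begin{equation}\label{eq:strip}
\int_{\{\sigma\le\epsilon\}}e^{-\|y\|^2-t^2\|\ell\|^2}\,dM=\pi\int_{[0,\epsilon]}e^{-2t\sigma}\,\mathcal L(d\sigma).
\end{equation}

\emph{Step 4: conclusion.}
Subtract \eqref{eq:strip} at $t=1$ from its limit as $t\downarrow0$. As $\epsilon\downarrow0$,
\begin{equation}\label{eq:small}
\int_{\{\sigma\le\epsilon\}}e^{-\|y\|^2}\big(1-e^{-\|\ell\|^2}\big)\,dM\le2\pi\epsilon\,\mathcal L\big((0,\epsilon]\big)=o(\epsilon).
\end{equation}
Suppose that $y\ne0$ and $\nu$ is a norm. The conditional density of $\ell$ is bounded below on a disc around the origin, and $\{\sigma\le\epsilon\}$ is a strip of width $2\epsilon/\|y\|$ through the origin. Hence
\[
\liminf_{\epsilon\downarrow0}\ \epsilon^{-1}E\big[(1-e^{-\|\ell\|^2})\mathbf 1\{\sigma\le\epsilon\}\mid y,\nu\big]>0 .
\]
By Fatou's lemma and \eqref{eq:small}, such pairs $(y,\nu)$ form a null set for $dy\,K(y,d\nu)$.
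\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
By Lemma~\ref{lm:tv}, we may suppose that $\nu_T$ is drawn from a kernel of $Y_1$ that does not depend on $\Sigma$, and that $\nu_T(Y_0)\Rightarrow\mathcal L$ for all $\Sigma\in\mathcal S$. Fix $\Sigma_0\in\mathcal S$.

The seminorm $\nu_T$ dominates a linear form of Euclidean norm $\max_{\|z\|=1}\nu_T(z)$. Since $Y_0$ is an independent nondegenerate Gaussian vector, tightness of $\nu_T(Y_0)$ implies tightness of this maximum. By the Arzel\`a--Ascoli theorem, $\nu_T$ is tight for uniform convergence on the unit sphere.

Take any subsequence along which $(Y_1,\nu_T)\Rightarrow(Y_1,\nu)$ under $\Sigma_0$, and let $K$ be the conditional law of $\nu$ given $Y_1$. Changing $\Sigma_0$ to $\Sigma$ multiplies the law of $(Y_1,\nu_T)$ by a continuous integrable function of $Y_1$. The law of $Y_1$ does not depend on $T$, so this factor is uniformly integrable. The convergence therefore holds under every $\Sigma\in\mathcal S$, with the same kernel $K$.

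Thus $K$ satisfies the hypothesis of Lemma~\ref{lm:rigid}, and $\min_{\|z\|=1}\nu(z)=0$ almost surely. Since this holds for every subsequential limit, $\min_{\|z\|=1}\nu_T(z)\to0$ in probability. The region in the theorem has diameter $2\alpha T^{-1/2}/\min_{\|z\|=1}\nu_T(z)$, which gives the last claim.
\end{proof}

For the volume bounds we use two standard facts. First, if $\xi$ is standard Gaussian and $S\succeq0$ is nonzero, then
\begin{equation}\label{eq:ball}
\pr(\xi^\top S\xi\le\eta\tr S)\le(e\eta)^{1/2}\qquad(\eta>0).
\end{equation}
This follows from Markov's inequality and $Ee^{-t\xi^\top S\xi}\le(1+2t\tr S)^{-1/2}$, with $t=1/(2\eta\tr S)$. Second, if $\Sigma_\perp$ is defined from the columns of a $d\times n$ matrix $V$ of rank $n$, Jacobi's identity for complementary minors gives
\begin{equation}\label{eq:jacobi}
\det(V^\top V)\,\det\Sigma_\perp=\det\Sigma\,\det(V^\top\Sigma^{-1}V).
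\end{equation}
For independent $N(0,\Sigma)$ columns, $E\det(V^\top\Sigma^{-1}V)=d!/(d-n)!\le d^n$. When $q=0$, we read $\det\Sigma_\perp$ and all $q$-th powers as $1$. In the rest of the appendix, $O_P$ bounds are uniform in $d$, $m$ and $\Sigma$.

\begin{proof}[Proof of Theorem~\ref{th:vol}(a)]
The proof of Theorem~\ref{th:three} shows that $\rho(R_T)\Rightarrow\rho_\infty$, where by \eqref{eq:det}
\begin{equation}\label{eq:rho}
\rho_\infty^2=\frac{\cot^2(\pi\delta/2)}{\chi^2_{d,\delta}}\det(P\Sigma)^{-1/d}
\le\frac{\cot^2(\pi\delta/2)}{\chi^2_{d,\delta}}\cdot\frac{g_1^2}{g_2\sin^2\vartheta}\cdot\det(\Omega\Sigma)^{-1/d}.
\end{equation}
By the portmanteau theorem, it suffices to prove $\rho_\infty=O_P(D_n)$, with $D_n$ computed from the matrix $V$ in \eqref{eq:omega}. This $D_n$ has the law of $D_{m-4}(\Sigma)$. Note that $\chi^2_{d,\delta}/d$ is bounded below by a positive constant depending only on $\delta$.

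We first show that $g_1^2/g_2=O_P(d)$. The $2\times2$ matrix $F_0[Y_1,Y_2]$ is almost surely invertible, and its law does not depend on $d$ or $\Sigma$. The third term of $\Omega$ thus ensures $1/g_2=O_P(1/d)$, and it contributes $O_P(d)$ to $\tr G$. The second term contributes $O_P(q)$, by Markov's inequality and \eqref{eq:ball}, both applied given $V$.

For the first term, observe that $FY_1$ is unchanged when the first $n$ coordinates of all vectors are multiplied by a lower triangular matrix with positive diagonal. We may therefore take $\Sigma=I$. Regress coordinate $i$ on coordinates $1,\dots,i-1$, using the columns of $V$ as the sample. The $i$-th entry of $L^{-1}J_nY_1$ is the prediction error at $Y_1$ divided by the square root of the residual sum of squares. With $k=n-i+1$, normal regression theory gives
\[
(FY_1)_i^2\overset d=\frac{k^2}{n}\cdot\frac{\chi^2_1}{\chi^2_k}\Big(1+\frac{\chi^2_{n-k}}{\chi^2_{k+1}}\Big),
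\]
where the four chi-squared variables are independent. For $k\ge3$, the mean is $k^2(n-1)/\{n(k-1)(k-2)\}\le9/2$. The terms with $k\le2$ are $O_P(1)$. Hence $\|FY_1\|^2=O_P(n)$, and likewise for $Y_2$. Thus $g_1\le\tr G=O_P(d)$.

Next we bound the determinant. Put $v=\|\Pi_VY_3\|^2/q$ when $q>0$. By Markov's inequality given $V$, $v=O_P(\tr\Sigma_\perp/q)$. Let $U$ be the $d\times d$ matrix obtained by stacking $F$ on $v^{-1/2}E_\perp^\top$. Then $\Omega\succeq U^\top U$, and $U[V,E_\perp]$ is block triangular. Therefore
\[
\det\Omega\ge\frac{\det(FV)^2}{v^q\det(V^\top V)}.
\]
Since $L^{-1}J_nV$ is orthogonal, $\det(FV)^2=(n!)^2/n^n\ge(n/e^2)^n$. By \eqref{eq:jacobi},
\[
\frac1{\det(\Omega\Sigma)}\le\frac{v^q}{\det\Sigma_\perp}\cdot\frac{\det(V^\top\Sigma^{-1}V)}{(n/e^2)^n}.
\]
The last factor has mean at most $(e^2d/n)^n\le e^{2d}$. Hence $\det(\Omega\Sigma)^{-1/d}=O_P(D_n^2)$. Substituting both bounds in \eqref{eq:rho} completes the proof.
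\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:vol}(b)]
Put $n=m-1$, $\Sigma'=O\Sigma O^\top$ and $K_T=T^{1/2}(\bar X_T-R_T)$. Then $x^*\in R_T$ if and only if $Y_{0,T}\in K_T$. Apply Lemma~\ref{lm:tv} for each $O$ and use dominated convergence. We may then work with the Gaussian limit, in which $K_T$ depends only on $V=[Y_1,\dots,Y_n]$ and independent randomness. We condition on that randomness.

By Stirling's formula and $\chi^2_{d,\delta}\le d/\delta$, there is a constant $C_\delta$ such that $T^{d/2}\vol\hat R_T\le C_\delta^d(\det\Sigma)^{1/2}$. Thus $\rho(R_T)\le cs$ implies
\begin{equation}\label{eq:volK}
\vol K_T\le(csC_\delta)^d(\det\Sigma)^{1/2}.
\end{equation}
If $n\ge d$, only $s\le1$ needs proof. The claim then follows for small $c$, because the density of $Y_0$ given $(V,\Sigma')$ is at most $(\det\Sigma)^{-1/2}$.

Let $n<d$, and compute $\Sigma_\perp$ and $D_n$ from $(V,\Sigma')$. Given $V$, let $Q$ be uniform on the group of orthogonal maps that fix every column of $V$, independently of $(\Sigma',Y_0)$. Conjugation by such a map preserves both the prior law of $\Sigma'$ and the likelihood of $V$. It also preserves $D_n$. Therefore $(V,D_n,QY_0)$ has the same law as $(V,D_n,Y_0)$.

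Write $E_\perp^\top Y_0=\Sigma_\perp^{1/2}\xi$ with $\xi\sim N(0,I_q)$, and let $\omega=\xi/\|\xi\|$. Given $(V,\Sigma',\omega)$, the vector $E_\perp^\top QY_0$ has law $N(0,(\omega^\top\Sigma_\perp\omega)I_q)$. Given also $\|\xi\|$ and $Q$, the component of $QY_0$ in the span of $V$ is Gaussian, and its covariance matrix has determinant $\det\Sigma/\det\Sigma_\perp$. The density of $QY_0$ given $(V,\Sigma',\omega)$ is thus at most
\[
(\det\Sigma_\perp/\det\Sigma)^{1/2}\,(\omega^\top\Sigma_\perp\omega)^{-q/2}.
\]
By \eqref{eq:ball} and Markov's inequality for $\|\xi\|^2$, there is $\eta\in(0,1)$, depending only on $\epsilon$, such that $\omega^\top\Sigma_\perp\omega\ge\eta\tr\Sigma_\perp/q$ with probability at least $1-\epsilon/2$. On this event, the density is at most $\eta^{-d/2}D_n^{-d}(\det\Sigma)^{-1/2}$. Combining this with \eqref{eq:volK} gives
\[
\pr\big(Y_0\in K_T,\ \rho(R_T)\le cs,\ D_n\ge s\big)\le\epsilon/2+(cC_\delta\eta^{-1/2})^d .
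\]
The choice $c=\epsilon\eta^{1/2}/(2C_\delta)$ proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kappa}]
For (a), scale $\Sigma$ so that its eigenvalues lie in $[1,\kappa]$. The eigenvalues of $\Sigma_\perp$ then lie in the same interval. Let $\bar a$ and $\bar g$ be their arithmetic and geometric means, and put $h=(\kappa-1)/\log\kappa\ge1$. By concavity, $\log x\ge(x-1)/h$ on $[1,\kappa]$. Hence
\[
\bar g\ge e^{(\bar a-1)/h}\ge1+(\bar a-1)/h\ge\bar a/h .
\]
It follows that
\[
D_{m-4}(\Sigma)\le(\kappa/\log\kappa)^{(d-m+4)_+/(2d)}\le\kappa^{2/d}s_*\le e^2s_*,
\]
and Theorem~\ref{th:vol}(a) applies.

For (b), we first find a matrix $\Sigma$ with condition number at most $\kappa$ and $s_*/D_{m-1}(\Sigma)=O_P(1)$. If $m>d$, take $\Sigma=I$. Otherwise let $n=m-1$, $q=d-n$ and $j=\lceil q/\log\kappa\rceil\le q$. Let $\Sigma$ be diagonal, with its first $n+j$ entries equal to $\kappa$ and the rest equal to $1$.

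The eigenspace for $\kappa$ meets the orthogonal complement of the columns of $V$ in dimension at least $j$. Hence $\tr\Sigma_\perp/q\ge j\kappa/q\ge\kappa/\log\kappa$. Write $V=\Sigma^{1/2}V_0$, where $V_0$ is standard Gaussian. Then $V^\top V\succeq\kappa(J_nV_0)^\top(J_nV_0)$, so \eqref{eq:jacobi} gives
\[
\det\Sigma_\perp\le\kappa^j\cdot\frac{\det(V_0^\top V_0)}{n!}\cdot\frac{n!}{\det(J_nV_0)^2}.
\]
The first factor is at most $e^q\kappa\le e^{2d}$. The second has mean at most $d^n/n!\le e^d$. The third is distributed as a product of independent variables $k/\chi_k^2$, for $k=1,\dots,n$. By Jensen's inequality, $E(k/\chi^2_k)^{1/4}\le E(\chi^2_1)^{-1/4}<\infty$. Markov's inequality now gives $(\det\Sigma_\perp)^{1/d}=O_P(1)$. Since $q\ge d-m$, we obtain $s_*/D_{m-1}(\Sigma)=O_P(1)$.

Apply Theorem~\ref{th:vol}(b) to this $\Sigma$, with $\epsilon/2$ in place of $\epsilon$ and with $s$ a small multiple of $s_*$. For a suitable $c$, under the random test instance,
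\[
\limsup_T\pr\big(x^*\in R_T,\ \rho(R_T)\le cs_*\big)\le\epsilon .
\]
Validity and Fatou's lemma give $\liminf_T\pr(x^*\in R_T)\ge1-\delta$ under the same random instance. Thus $\liminf_T\pr(\rho(R_T)>cs_*)\ge1-\delta-\epsilon$. The reverse Fatou lemma yields a fixed instance with the stated property.
\end{proof}

\end{document}
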